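\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ath}{artanh}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ex}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\KL}{\mathcal K}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf The exact exponent in minimax bounds on the accuracy of classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In binary classification from $n$ i.i.d.\ observations, let $AC_n(\M,\lambda)$ be the minimax probability, over a class of distributions $\M$, that the excess risk is at least $\lambda$. Let $\M$ consist of all distributions on $[0,1]^d\times\{0,1\}$ that satisfy the margin condition with exponent $\alpha$ and constant $C_M$ and whose regression function lies in a H\"older ball of smoothness $\beta$. Kerkyacharian, Tsybakov, Temlyakov, Picard and Koltchinskii found $\log AC_n(\M,\lambda)$ up to constant factors. We prove that
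$$
-\frac{\log AC_n(\M,\lambda)}{n}\sim
\frac{1+\alpha}{2+\alpha}\left(\frac{1+\alpha}{C_M(2\alpha+2^{-\alpha})}\right)^{\frac1{1+\alpha}}\lambda^{\frac{2+\alpha}{1+\alpha}}
$$
in the whole range $n^{-\frac{1+\alpha}{2+\alpha+d/\beta}}\ll\lambda\ll1$, with non-asymptotic bounds on the remainder. For fixed small $\lambda$ we find the exact Bahadur exponent in the limit of large H\"older balls. One classifier attains these bounds without knowing $\lambda$, the margin parameters or the smoothness. If randomized classifiers are allowed, the constant is multiplied by exactly $2^{\frac{2+\alpha}{1+\alpha}}$. We also obtain exact constants for individual marginal distributions.
\end{abstract}

{\footnotesize {\bf AMS classification:} 62H30, 62G20, 62C20, 60F10}

{\footnotesize {\bf Key words and phrases:} classification, excess risk, margin condition, Bahadur efficiency, exact constant, adaptation, defensive forecasting}

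\section{Introduction}

Let $(X,Y)$ be a random pair with distribution $P$ on $\X\times\{0,1\}$, where $\X$ is a measurable space. We write $\mu_X$ for the law of $X$ and $\eta(x)=P(Y=1|X=x)$ for the regression function, and we center both the label and the regression function:
$$
S\triangleq 2Y-1,\qquad g(x)\triangleq 2\eta(x)-1=\EE(S|X=x).
$$
The data $\mathcal D_n=((X_i,Y_i))_{i\le n}$ are independent copies of $(X,Y)$, with joint law $\PP$.

A measurable $f:\X\to\{0,1\}$ has risk $R(f)=P(Y\ne f(X))$, and $R^*$ denotes the smallest possible risk. The {\it excess risk} is
\begin{equation}\label{excess}
\Ex(f)\triangleq R(f)-R^*=\frac12\int\big(|g|-(2f-1)g\big)\,d\mu_X .
\end{equation}
A {\it classifier} $\hat f_n$ is a measurable $\{0,1\}$-valued function of $(x,\mathcal D_n)$. A {\it randomized classifier} takes values in $[0,1]$. Its value is the probability of predicting 1, and its excess risk is again given by \eqref{excess}. Unless stated otherwise, classifiers are not randomized.

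The noise is controlled by the condition of Tsybakov \cite{T}.

\smallskip
{\bf Margin condition.} {\it For given $0<\alpha<\infty$ and $C_M>0$,}
\begin{equation}\label{margin}
\mu_X\big(0<|\eta-1/2|\le t\big)\le C_Mt^\alpha,\qquad 0\le t<1 .
\end{equation}

Kerkyacharian {\it et al.} \cite{K} studied the {\it minimax accuracy confidence function}
$$
AC_n(\M,\lambda)\triangleq\inf_{\hat f_n}\sup_{P\in\M}\PP\big(\Ex(\hat f_n)\ge\lambda\big)
$$
of classes $\M$ defined by \eqref{margin} and by an entropy bound of order $\eps^{-r}$ on the regression functions. Set
$$
\gamma\triangleq\frac{2+\alpha}{1+\alpha},\qquad
\eps_n\triangleq n^{-\frac1{2+\alpha+r}},\qquad
\lambda_n\triangleq\eps_n^{1+\alpha}.
$$
Their main example is the class $\M'$ of all distributions on $[0,1]^d\times\{0,1\}$ that satisfy \eqref{margin} and have $\eta$ in the H\"older ball $\Sigma(\beta,L)$. Here $r=d/\beta$, and $\lambda_n$ is the minimax rate of the expected excess risk (Audibert and Tsybakov \cite{AT}). The result of \cite{K} is that
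\begin{equation}\label{old}
-\log AC_n(\M',\lambda)\asymp n\lambda^\gamma
\end{equation}
for $\lambda$ between a large multiple of $\lambda_n$ and a small constant. Since the unspecified constants are in the exponent, \eqref{old} determines $AC_n$ only up to a power.

This paper identifies the exponent. In Section~\ref{sec:margin} we define an explicit function $I(\lambda)$, $0<\lambda\le\lambda_0$, which depends only on $\alpha$ and $C_M$ and satisfies
\begin{equation}\label{K}
I(\lambda)=K\lambda^\gamma\big(1+O(\lambda^{\frac2{1+\alpha}})\big),\qquad
K\triangleq\frac{1+\alpha}{2+\alpha}\left(\frac{1+\alpha}{C_M(2\alpha+2^{-\alpha})}\right)^{\frac1{1+\alpha}}.
\end{equation}
Our results are as follows. Under the Margin condition and the entropy bound, we construct a classifier such that
\begin{equation}\label{up}
\sup_{P\in\M}\PP\big(\Ex(\hat f_n)\ge\lambda\big)\le\exp\big\{-n[I(\lambda)-C\eps_n\lambda]\big\}
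\end{equation}
for all $n\ge1$ and $0<\lambda\le\lambda_0$ (Theorem~\ref{th:up}). It does not depend on $\lambda$, $\alpha$ or $C_M$, and on H\"older classes it does not depend on $\beta$ or $L$ either. Together with a matching lower bound, this gives (Theorem~\ref{th:main})
\begin{equation}\label{main}
1-C\Big(\frac{\lambda_n}{\lambda}\Big)^{\frac1{1+\alpha}}
\le\frac{-\log AC_n(\M',\lambda)}{nI(\lambda)}
\le1+C\lambda^{\frac{d}{\beta(1+\alpha)}}+C(n\lambda^\gamma)^{-\frac13}
\end{equation}
for $\lambda_n\le\lambda\le\lambda_1$, where $C$ and $\lambda_1$ are positive constants. Hence \eqref{old} is sharpened to
\begin{equation}\label{sharp}
AC_n(\M',\lambda)=\exp\{-(K+o(1))\,n\lambda^\gamma\}\qquad\text{as }\lambda\to0,\ \lambda/\lambda_n\to\infty .
\end{equation}
Equivalently, the minimax quantile of the excess risk at level $1-e^{-t}$ is asymptotic to $(t/(Kn))^{1/\gamma}$ when $n\lambda_n^\gamma\ll t\ll n$. For fixed $\lambda\le\lambda_0$, which is the setting of Bahadur, the lower and upper limits of $-n^{-1}\log AC_n(\M',\lambda)$ are at least $I(\lambda)$, and both tend to $I(\lambda)$ as $L\to\infty$.

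The lower bound in \cite{K} uses a marginal that changes with $\lambda$, and its authors point out that they do not describe the $AC$-function of an individual marginal. Theorem~\ref{th:ind} gives exact results of this kind. There is one discrete marginal for which \eqref{sharp} holds for all values of the parameters. If $\alpha\beta<1$, then for every marginal with a continuous density the constant is $2^\gamma K$. For randomized classifiers on $\M'$ it is $2^\gamma K$ for all $\alpha$ and $\beta$.

Let us compare this with other work. Hanneke {\it et al.} \cite{HWX} recently found the optimal high-probability bound under the Margin condition for VC classes, up to constant factors. Lecu\'e \cite{L} obtained adaptation to margin and smoothness at the level of rates of the expected risk. Kontorovich and Pinelis \cite{KP} found the exact constant for the expected excess risk of VC classes, without a margin assumption. Hendel and Feder \cite{HF} studied distribution-dependent exponents of empirical risk minimization. Exact minimax large deviation asymptotics go back to Korostelev \cite{Ko} for Gaussian nonparametric regression, and Puhalskii and Spokoiny \cite{PS} give a general theory. We know of no earlier determination of the constant in \eqref{old}.

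The empirical risk minimizer of \cite{K} does not in general satisfy \eqref{up}; see Remark~\ref{rem:erm}. We use instead the defensive forecasting method of Vovk, Takemura and Shafer \cite{VTS}, and we average the forecasts as in the online-to-batch conversion of Cesa-Bianchi {\it et al.} \cite{CCG}. Conversions of this kind for defensive or multicalibrated forecasts appear in \cite{PR,O}. What is specific to this paper is the choice of one-sided bets, an analysis that loses no constant in the exponent, and the extremal problem that defines $I(\lambda)$.

Our results have some limits. We do not find the constant when $\lambda\asymp\lambda_n$. When both $\lambda$ and $L$ are fixed, the two exponents differ by the factor shown in \eqref{fixed}. Classes defined by the entropy of the Bayes rules, also studied in \cite{K}, are not treated. Like the classifiers of \cite{K}, ours is not computationally practical.

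\section{An extremal problem related to the Margin condition}\label{sec:margin}

With $A\triangleq2^{-\alpha}C_M$, condition \eqref{margin} reads
\begin{equation}\label{margin2}
\mu_X(0<|g|\le t)\le At^\alpha,\qquad 0\le t\le1 .
\end{equation}
Let $\psi(t)\triangleq1-\sqrt{1-t^2}$. This is one minus the Hellinger affinity between two random signs with means $t$ and $-t$. We ask how small $\int_G\psi(|g|)\,d\mu_X$ can be under \eqref{margin2}, given that $\int_G|g|\,d\mu_X\ge\lambda$.

We describe the solution through a Lagrange multiplier $\theta$. For $0<\theta\le\theta_0\triangleq\min(1/8,C_M^{-1/\alpha})$ put
$$
s\triangleq\frac{\theta}{\sqrt{1+\theta^2}},\quad
\tau\triangleq\frac{2\theta}{1+\theta^2},\quad
m\triangleq A\tau^\alpha,\quad
T(y)\triangleq\max\{s,(y/A)^{1/\alpha}\}.
$$
The concave function $\theta t-\psi(t)$ is maximal at $s$ and vanishes at $0$ and $\tau$. Direct calculation gives
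\begin{equation}\label{el1}
1.9\,\theta\le\tau\le2s\le2\theta\le\tfrac14,\qquad m\le1,\qquad \psi(\tau)=2s^2\le4\psi(s).
\end{equation}
The formula
$$
\lambda=\int_0^mT(y)\,dy=\frac{A(\alpha\tau^{1+\alpha}+s^{1+\alpha})}{1+\alpha}
$$
defines an increasing homeomorphism of $(0,\theta_0]$ onto an interval $(0,\lambda_0]$. From now on $\theta,s,\tau,m$ and $T$ are regarded as functions of $\lambda\in(0,\lambda_0]$. Define
\begin{equation}\label{I}
\Psi=\Psi(\lambda)\triangleq\int_0^m\psi(T(y))\,dy,\qquad I(\lambda)\triangleq-\log(1-\Psi(\lambda)).
\end{equation}
Since $s\le T\le\tau$ on $[0,m]$,
\begin{equation}\label{el2}
m\tau\le2\lambda,\qquad m\psi(s)\le\Psi\le\theta\lambda\le\tfrac1{32}.
\end{equation}

\begin{proposition}\label{pr:asym}
Relation \eqref{K} holds. Moreover, $\lambda\asymp\theta^{1+\alpha}$ and $I(\lambda)\asymp\theta\lambda$ on $(0,\lambda_0]$, with constants depending only on $\alpha$ and $C_M$.
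\end{proposition}

\begin{proof}
The orders of magnitude follow from \eqref{el1}, \eqref{el2} and $\lambda\le m\tau$. Up to factors $1+O(\theta^2)$, we have $s=\theta$, $\tau=2\theta$, $\psi(T)=T^2/2$ and $I=\Psi$. To the same accuracy, therefore,
$$
\lambda=\frac{M\theta^{1+\alpha}}{1+\alpha},\qquad I(\lambda)=\frac{M\theta^{2+\alpha}}{2+\alpha},
$$
where $M\triangleq A(1+\alpha2^{1+\alpha})=C_M(2\alpha+2^{-\alpha})$. Eliminating $\theta$ gives \eqref{K}.
\end{proof}

Let
$$
\phi(t)\triangleq\int_s^\tau\one\{t\le u\}\,(\psi'(u)-\theta)\,du,\qquad0<t\le1 .
$$
The integrand is nonnegative. The function $\phi$ is constant on $(0,s]$, equals $\theta t-\psi(t)$ on $[s,\tau]$, and vanishes on $[\tau,1]$. In particular,
\begin{equation}\label{dual}
\psi(t)\ge\theta t-\phi(t),\qquad0<t\le1 .
\end{equation}

\begin{proposition}\label{pr:dual}
Under the Margin condition, $\int_{g\ne0}\phi(|g|)\,d\mu_X\le\theta\lambda-\Psi$.
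\end{proposition}

\begin{proof}
By Fubini's theorem and \eqref{margin2}, the integral is at most $\int_s^\tau Au^\alpha(\psi'(u)-\theta)\,du$. For $u\in[s,\tau]$, the set $\{y\in[0,m]:T(y)\le u\}$ has length $Au^\alpha$. So the last integral equals $\int_0^m\phi(T(y))\,dy=\theta\lambda-\Psi$.
\end{proof}

By \eqref{dual} and Proposition~\ref{pr:dual}, $\int_G|g|\,d\mu_X\ge\lambda$ implies $\int_G\psi(|g|)\,d\mu_X\ge\Psi(\lambda)$. Equality holds when $|g|$ is distributed on $G$ as $T$ is on $[0,m]$. This least favorable margin has no mass in $(0,s)$, has an atom at $s$, and saturates \eqref{margin2} on $[s,\tau]$.

\section{Sharp upper bound under an entropy assumption on the regression function}\label{sec:up}

A {\it dictionary} is a countable family of measurable functions $u_j:\X\to[-1,1]$ with weights $\pi_j>0$, $\sum_j\pi_j\le1$. Fix a dictionary and positive numbers $r,\alpha,C_M,B$. We denote by $\M(r,\alpha)$ any set of distributions with the following two properties.
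{\it
\begin{itemize}
\item[(i)] The Margin condition \eqref{margin} holds.
\item[(ii)] For every integer $N\ge1$ there is $j$ with $\sup_x|g(x)-u_j(x)|\le1/N$ and $\log(1/\pi_j)\le BN^r$.
\end{itemize}
}
In \cite[Theorem 1]{K} the regression functions are assumed to have sup-norm entropy $O(\eps^{-r})$. This implies (ii): for each $N$, take a minimal $1/N$-net of the functions $g$ and spread the weight $1/(N(N+1))$ evenly over it.

We now define the classifier. For $v,p\in[-\frac14,\frac14]$ let
$$
a(v,p)\triangleq(\ath v-\ath p)\,\one\{v(v-p)>0\}.
$$
This function is continuous and nonincreasing in $p$. It satisfies $a(v,-\frac14)\ge0\ge a(v,\frac14)$ and $|a|\le\log(5/3)<0.52$. For each triple $\iota=(j,N,k)$, with integers $N$ and $k$ such that $20\le k\le N/4$, set
$$
v_\iota\triangleq\sgn(u_j)\min\big\{(|u_j|-1/N)_+,\ k/N\big\},\qquad W_0(\iota)\triangleq\pi_jN^{-3}.
$$
Then $\sum_\iota W_0(\iota)\le1$. For $i=1,\dots,n$ in turn, let $p_i(x)$ be the smallest solution $p\in[-\frac14,\frac14]$ of
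\begin{equation}\label{root}
\sum_{\iota=(j,N,k)}W_{i-1}(\iota)\,k^{-1}a(v_\iota(x),p)=0,
\end{equation}
and, with $S_i=2Y_i-1$, put
$$
W_i(\iota)\triangleq W_{i-1}(\iota)\Big[1+k^{-1}a\big(v_\iota(X_i),p_i(X_i)\big)\big(S_i-p_i(X_i)\big)\Big].
$$
The weights stay positive, and by \eqref{root} their sum does not change. Hence
\begin{equation}\label{wealth}
W_n(\iota)\le1\quad\text{for every $\iota$ and every sample.}
\end{equation}
The series in \eqref{root} converges uniformly. Its sum is continuous and nonincreasing in $p$, nonnegative at $-\frac14$ and nonpositive at $\frac14$. So $p_i(x)$ exists. It is measurable in $(x,\mathcal D_{i-1})$, because $p_i(x)\le p$ if and only if the sum is nonpositive at $p$. Finally, set
$$
\bar p_n\triangleq\frac1n\sum_{i=1}^np_i,\qquad\hat f_n\triangleq\one\{\bar p_n\ge0\}.
$$

In the language of \cite{VTS}, $W_i(\iota)$ is the capital of a gambler, and \eqref{root} is the forecast that keeps the total capital from growing. Our gambler bets only where the forecast falls short of $v_\iota$ in the direction of $\sgn v_\iota$. For this reason $g$ need not be estimated where it is large, or where it is zero.

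\begin{theorem}\label{th:up}
There is a constant $C$, depending only on $r,\alpha,C_M,B$, such that for all $n\ge1$ and $0<\lambda\le\lambda_0$,
$$
\sup_{P\in\M(r,\alpha)}\PP\big(\Ex(\hat f_n)\ge\lambda\big)\le\exp\big\{-n[I(\lambda)-C\eps_n\lambda]\big\}.
$$
\end{theorem}

The theorem is a special case of the next proposition, which is also needed in Section~\ref{sec:rand}. Let $0\le b\le\theta$. Call a function $p:\X\to[-\frac14,\frac14]$ {\it $(\lambda,b)$-bad} if there are a measurable set $D\subset\{g\ne0\}$ and a measurable $z:D\to[-b,b]$ such that
\begin{equation}\label{bad}
p\,\sgn g\le z\ \text{ on }D,\qquad\int_D|g|(\theta-z)\,d\mu_X\ge\theta\lambda .
\end{equation}

\begin{proposition}\label{pr:bad}
Let $P\in\M(r,\alpha)$, $0<\lambda\le\lambda_0$ and $0\le b\le\theta$. Any event on which $\bar p_n$ is $(\lambda,b)$-bad has probability at most
$$
\exp\big\{-n[I(\lambda)-C(\eps_n+b\theta^2)\lambda]\big\},
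$$
where $C$ depends only on $r,\alpha,C_M,B$.
\end{proposition}

To obtain Theorem~\ref{th:up}, take $b=0$, $z=0$ and $D=\{(2\hat f_n-1)g<0\}$. Then $\bar p_n\sgn g\le0$ on $D$, and $\int_D|g|\,d\mu_X=\Ex(\hat f_n)$.

The proof of the proposition rests on two lemmas. Let
$$
\KL(p,v)\triangleq\frac{1+p}2\log\frac{1+p}{1+v}+\frac{1-p}2\log\frac{1-p}{1-v}.
$$
For numbers $p,v\in[-\frac14,\frac14]$ and $t\in[-1,1]$ with $v$ between $0$ and $t$, define
$$
\Delta(p,v,t)\triangleq\Big[1-e^{-\KL(p,v)}+\tfrac34|t-v|\,|v-p|\Big]\one\{v(v-p)>0\}.
$$
Note that $\Delta\ge0$ and $\Delta(p,v,t)=\Delta(-p,-v,-t)$.

\begin{lemma}\label{le:step}
The function $\Delta$ is convex in $p$, and it is nonincreasing in $p$ if $v\ge0$. If $S$ is a random sign with mean $t$ and $k\ge20$, then
$$
\EE\big[1+k^{-1}a(v,p)(S-p)\big]^{-k}\le1-(1-5/k)\Delta(p,v,t).
$$
\end{lemma}

\begin{proof}
The case $v=0$ is trivial, so by symmetry let $v>0$. For $p\ge v$ we have $a=\Delta=0$. Let $p<v$, and write $v'=\ath v$, $p'=\ath p$, $a=v'-p'$. Since $\partial_p\KL=-a$,
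$$
\partial_p(1-e^{-\KL})=-ae^{-\KL}<0,\qquad
\partial_p^2(1-e^{-\KL})=e^{-\KL}\Big(\frac1{1-p^2}-a^2\Big)>0 .
$$
Thus each of the two terms of $\Delta$ is convex and nonincreasing on $[-\frac14,v]$ and vanishes on $[v,\frac14]$. Each is therefore convex and nonincreasing on $[-\frac14,\frac14]$.

Next, $|S-p|\le5/4$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. So the expectation is at most $e^{2a^2/k}\,\EE e^{-a(S-p)}$. We have
$$
\KL=\log\frac{\cosh v'}{\cosh p'}-ap=\int_{p'}^{v'}(\tanh y-\tanh p')\,dy\ge\frac{15}{32}a^2 ,
$$
so that $2a^2\le5\KL$. Using $\cosh a-v\sinh a=\cosh p'/\cosh v'$, we get
$$
\EE e^{-a(S-p)}=e^{ap}(\cosh a-t\sinh a)=e^{-\KL}-(t-v)e^{ap}\sinh a .
$$
Here $e^{ap}\ge e^{-0.13}>3/4$ and $\sinh a\ge a\ge v-p$. With $\rho=1-5/k$, the expectation in the lemma is thus at most $e^{-\rho\KL}-\frac34(t-v)(v-p)$. Finally, $e^{-\rho\KL}\le1-\rho(1-e^{-\KL})$ by convexity.
\end{proof}

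\begin{lemma}\label{le:point}
Let $0<\eps\le\theta/20$, $0<t\le1$, $\bar t=\min(t,\tau)$, $(\bar t-2\eps)_+\le v\le\bar t$ and $|z|\le\theta$. Then
$$
\Delta(z,v,t)\ge t(\theta-z)-\phi(t)-\tau(4\eps+|z|\tau^2).
$$
If $t>\tau$, then also $\Delta(z,v,t)\ge\tau^2/20$.
\end{lemma}

\begin{proof}
The first term of $\Delta$ is convex in $p$. At $p=0$ it has value $\psi(v)$ and slope $-\sqrt{1-v^2}\,\ath v$, also when $v=0$. Since $v-v^3\le\sqrt{1-v^2}\,\ath v\le v$, its value at $p=z$ is at least $\psi(v)-zv-|z|\tau^3$. On $[0,\tau]$ the derivative of $y\mapsto\psi(y)-zy$ is at most $\psi'(\tau)+\theta\le2\tau$. By \eqref{dual} and $\phi(\bar t)=\phi(t)$, the first term is therefore at least
$$
\psi(\bar t)-z\bar t-4\eps\tau-|z|\tau^3\ge\bar t(\theta-z)-\phi(t)-\tau(4\eps+|z|\tau^2).
$$
This settles the case $t\le\tau$.

If $t>\tau$, then $v\ge\tau-2\eps\ge1.8\,\theta$, and the second term of $\Delta$ is at least
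$$
\tfrac34(t-\tau)(1.8\,\theta-z)\ge(t-\tau)(\theta-z).
$$
Adding the two bounds proves the first claim. Moreover $v-z\ge0.8\,\theta\ge0.4\,\tau$, so Pinsker's inequality gives $\KL(z,v)\ge(v-z)^2/2\ge0.08\,\tau^2$. Hence $\Delta\ge1-e^{-0.08\tau^2}\ge\tau^2/20$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:bad}]
If $\theta<20\eps_n$, then $I(\lambda)\le2\theta\lambda\le40\eps_n\lambda$ by \eqref{el2}, and the bound is trivial for $C\ge40$. Let $\theta\ge20\eps_n$. Put $N=\lceil1/\eps_n\rceil$, $\eps=1/N\in[\eps_n/2,\eps_n]$ and $k=\lfloor\tau N\rfloor$. By \eqref{el1},
$$
20\le\theta N\le k\le2\theta N\le N/4 .
$$
Take $j$ from (ii), and let $\iota=(j,N,k)$ and $v=v_\iota$. At every point, $v$ lies between $0$ and $g$, and
$$
\min(|g|,\tau)-2\eps\le|v|\le\min(|g|,\tau).
$$
Set $\rho=1-5/k$ and, for a function $p$,
$$
\Gamma(p)\triangleq\int\Delta(p(x),v(x),g(x))\,\mu_X(dx).
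$$

{\it Step 1: a tail bound for $\Gamma(\bar p_n)$.} Let $Z_i=(W_i(\iota)/W_{i-1}(\iota))^{-k}$. The function $p_i$ is determined by $\mathcal D_{i-1}$, so Lemma~\ref{le:step} gives $0<\EE(Z_i|\mathcal D_{i-1})\le1-\rho\Gamma(p_i)$. Consequently,
$$
\EE\prod_{i=1}^n\frac{Z_i}{1-\rho\Gamma(p_i)}\le1 .
$$
By \eqref{wealth}, $\prod_iZ_i\ge W_0(\iota)^k$. By the inequality of arithmetic and geometric means and the convexity of $\Gamma$, $\prod_i(1-\rho\Gamma(p_i))\le(1-\rho\Gamma(\bar p_n))^n$. Markov's inequality now yields
\begin{equation}\label{tail}
\PP\big(\Gamma(\bar p_n)\ge y\big)\le W_0(\iota)^{-k}(1-\rho y)^n,\qquad y\le1 .
\end{equation}

{\it Step 2: a lower bound on $\Gamma$ for bad functions.} Let $p$ satisfy \eqref{bad}, and put $\xi=4\eps+b\tau^2$. On $D$ we have $\Delta(p,v,g)\ge\Delta(z,|v|,|g|)$, by symmetry and monotonicity. Integrate the two bounds of Lemma~\ref{le:point}, and use Proposition~\ref{pr:dual} for the first and \eqref{margin2} for the second. This gives
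$$
\Gamma(p)\ge\Psi-\xi\tau\mu_X(D),\qquad\mu_X(D)\le m+20\,\Gamma(p)/\tau^2 .
$$
If $\Gamma(p)\le\Psi$, then \eqref{el1} and \eqref{el2} give $\tau\mu_X(D)\le2\lambda+20\theta\lambda/\tau\le13\lambda$. So in all cases $\Gamma(p)\ge\Psi-13\xi\lambda$.

{\it Step 3: conclusion.} Apply \eqref{tail} with $y=\Psi-13\xi\lambda$. Since $\Psi/k\le\eps\lambda\le\xi\lambda/4$ and $\Psi\le1/32$,
$$
1-\rho y\le1-\Psi+14.25\,\xi\lambda\le(1-\Psi)e^{15\xi\lambda}\le\exp\{-I(\lambda)+60(\eps_n+b\theta^2)\lambda\}.
$$
By (ii), the inequality $\eps_n\le\theta$ and Proposition~\ref{pr:asym},
$$
k\log\frac1{W_0(\iota)}\le2\theta N(BN^r+3\log N)\le C'\theta\eps_n^{-1-r}=C'n\theta\eps_n^{1+\alpha}\le C''n\eps_n\lambda .
$$
Substituting both bounds in \eqref{tail} completes the proof.
\end{proof}

\begin{remark}
The upper bound in the arXiv version of \cite{K} goes through the inequality $\int_G|g|\,d\mu_X\ge c\,\mu_X(G)^{1+1/\alpha}$ for all $G$, which requires $\mu_X(\eta=1/2)=0$. Theorem~\ref{th:up} allows this set to have any measure.
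\end{remark}

\begin{remark}\label{rem:erm}
Empirical risk minimization over a net, as in \cite{K}, can have a smaller exponent. Let $\alpha=1$ and $\X=[0,1]$, and let the only candidates for $g$ be $x$ and $-x$. Let $g(x)=x$, and let $\mu_X$ have density $A$ on $(0,\sqrt{2\lambda/A}\,]$, with the remaining mass at $0$. This interval has mass $q=\sqrt{C_M\lambda}$. The wrong rule has excess risk $\lambda$, and it is selected whenever $\sum_iS_i\one\{X_i>0\}<0$. By Cram\'er's theorem this event has exponent $-\log(1-q+\sqrt{q^2-\lambda^2})$. As $\lambda\to0$, this is asymptotic to $(3\sqrt5/8)K\lambda^\gamma$, and $3\sqrt5/8<0.84$.
\end{remark}

\section{Upper bound for randomized classifiers and for atomless marginals}\label{sec:rand}

Tossing a fair coin where the sign of $g$ is in doubt halves the loss there. This effect is familiar in minimax regret decision theory; see Manski \cite{Ma}. We show that the full factor two can be gained in the tolerance. For $0<\lambda\le\lambda_0$ and $\theta=\theta(\lambda)$, let
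$$
\tilde f_{n,\lambda}\triangleq\tfrac12+\tfrac12\max\{-1,\min(1,\bar p_n/\theta)\}.
$$
Unlike $\hat f_n$, this classifier depends on $\lambda$, $\alpha$ and $C_M$, through $\theta$.

\begin{theorem}\label{th:rand}
There is a constant $C$, depending only on $r,\alpha,C_M,B$, such that for all $n\ge1$ and $0<\lambda\le\lambda_0$,
\begin{equation}\label{rand}
\sup_{P\in\M(r,\alpha)}\PP\big(\Ex(\tilde f_{n,\lambda})\ge\lambda/2\big)\le\exp\big\{-n[I(\lambda)-C(\eps_n+\theta^3)\lambda]\big\}.
\end{equation}
If all $P\in\M(r,\alpha)$ have the same atomless marginal, then the right side of \eqref{rand} also bounds $AC_n(\M(r,\alpha),\lambda/2)$.
\end{theorem}

\begin{proof}
Let $D=\{g\ne0,\ \bar p_n\sgn g<\theta\}$ and $z=\max(\bar p_n\sgn g,-\theta)$. By \eqref{excess},
$$
\int_D|g|(\theta-z)\,d\mu_X=2\theta\,\Ex(\tilde f_{n,\lambda}).
$$
So \eqref{rand} follows from Proposition~\ref{pr:bad} with $b=\theta$.

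Now let $\mu_X$ be fixed and atomless, and let $0<\zeta<\lambda/2$. By (ii), the functions $g$ of the class form a totally bounded set in the sup-norm. Hence there is a finite measurable partition of $\X$ on whose cells each of them oscillates by at most $\zeta$. On each cell $G$ of positive measure choose a measurable function $U_G$ that is uniform on $[0,1]$ under $\mu_X(\cdot|G)$, and put
$$
f(x)=\one\Big\{U_G(x)\le\frac1{\mu_X(G)}\int_G\tilde f_{n,\lambda-2\zeta}\,d\mu_X\Big\},\qquad x\in G .
$$
Put $f=0$ on the null cells. Then $f-\tilde f_{n,\lambda-2\zeta}$ has zero integral over each cell, so $\Ex(f)\le\Ex(\tilde f_{n,\lambda-2\zeta})+\zeta$ by \eqref{excess}. Apply \eqref{rand} at $\lambda-2\zeta$ and let $\zeta\to0$.
\end{proof}

\section{Matching minimax lower bounds}

\subsection{A change of measure inequality}

Fix a marginal $\mu_X$. Let $g_1,\dots,g_k$ be nonnegative measurable functions with disjoint supports, and suppose that $\bar g\triangleq\sum_jg_j\le1/2$. For $\sigma\in\{-1,1\}^k$, let $P_\sigma$ be the distribution with marginal $\mu_X$ and centered regression function $g_\sigma=\sum_j\sigma_jg_j$. Put
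$$
V\triangleq\int\psi(\bar g)\,d\mu_X,\qquad J\triangleq-n\log(1-V).
$$
The next lemma applies Chernoff's tilting \cite{Ch} to a hypercube of Assouad type.

\begin{lemma}\label{le:low}
For any statistic $\hat\sigma$ with values in $\{-1,1\}^k$,
$$
\max_\sigma\PP_\sigma(\hat\sigma=\sigma)\ge\exp\big\{-(\sqrt J+\sqrt k)^2\big\}.
$$
\end{lemma}

\begin{proof}
Under $Q$, let $X$ have law $(1-V)^{-1}\sqrt{1-\bar g^2}\,d\mu_X$, and let $S$ be an independent symmetric sign. Then
$$
\frac{dP_\sigma}{dQ}=(1-V)\frac{1+Sg_\sigma(X)}{\sqrt{1-\bar g(X)^2}}=(1-V)\exp\{S\ath g_\sigma(X)\}.
$$
The likelihood ratio of the sample is thus $\exp(-J+\sum_j\sigma_jU_j)$, where $U_j=\sum_iS_i\ath g_j(X_i)$. By the inequalities of Jensen and Cauchy--Schwarz,
$$
\sum_\sigma\PP_\sigma(\hat\sigma=\sigma)\ge e^{-J}\,\EE_Qe^{-\sum_j|U_j|}\ge\exp\Big\{-J-\Big(k\sum_j\EE_QU_j^2\Big)^{1/2}\Big\}.
$$
The inequality $y^2\le2(\cosh y-1)$ at $y=\ath t$ reads $\sqrt{1-t^2}\,(\ath t)^2\le2\psi(t)$. Since $V\le1/2$, it gives $\sum_j\EE_QU_j^2\le2nV/(1-V)\le4J$. It remains to divide by $2^k\le e^k$.
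\end{proof}

\begin{corollary}\label{co:two}
Let $P_\pm$ have marginal $\mu_X$ and centered regression functions $\pm\bar g$. For any randomized classifier $\tilde f$,
$$
\max_\pm\PP_\pm\Big(\Ex(\tilde f)\ge\tfrac12\int\bar g\,d\mu_X\Big)\ge\exp\big\{-(\sqrt J+1)^2\big\}.
$$
\end{corollary}

\begin{proof}
By \eqref{excess}, the excess risks of $\tilde f$ under $P_+$ and $P_-$ add up to $\int\bar g\,d\mu_X$. Let $\hat\sigma$ indicate the larger one, and apply Lemma~\ref{le:low} to the single function $\bar g$.
\end{proof}

\subsection{A least favorable family of measures}\label{sec:fam}

From now on $\X=[0,1]^d$. Let $l$ be the integer with $l<\beta\le l+1$. The ball $\Sigma(\beta,L)$ consists of the $l$ times continuously differentiable functions $\eta:\X\to[0,1]$ such that $|\eta(x')-\eta_x(x')|\le L\|x'-x\|^\beta$ for all $x,x'$. Here $\eta_x$ is the Taylor polynomial of degree $l$ at $x$, and the norm is Euclidean. Recall that $\M'$ is the class of all $P$ satisfying \eqref{margin} with $\eta\in\Sigma(\beta,L)$. We write $\M'(\mu_X)$ for its subclass with marginal $\mu_X$.

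\begin{proposition}\label{pr:low}
There is $c_0=c_0(\beta,d)>0$ with the following property. Let $0<\lambda\le\lambda_0$. Suppose that $\mu_X$ gives mass $m/k$ to each of $k$ distinct points $x_1,\dots,x_k$, and that the open ball of radius $h$ about each $x_j$ carries no other mass. If $\tau\le c_0Lh^\beta$, then
$$
AC_n(\M'(\mu_X),\lambda)\ge\exp\Big\{-\Big(\sqrt{(1+4/k)\,nI(\lambda)}+\sqrt k\Big)^2\Big\}.
$$
\end{proposition}

\begin{proof}
Fix $\varphi\in C^\infty(\mathbb R^d)$ with support in $\{\|x\|<1/2\}$ and $0\le\varphi\le\varphi(0)=1$. Put
$$
t_j=T(jm/k),\qquad g_j(x)=t_j\,\varphi((x-x_j)/h).
$$
These functions have disjoint supports, and $g_j=t_j\one\{x=x_j\}$ almost everywhere with respect to $\mu_X$.

We first check that $P_\sigma\in\M'(\mu_X)$. The derivatives of $g_\sigma$ of order $i\le l+1$ are bounded by $C\tau h^{-i}$, with $C=C(\beta,d)$. Writing $y=\|x'-x\|/h$, the Taylor remainder is therefore at most $C'\tau\min(y^l,y^{l+1})\le C'\tau y^\beta$. So $(1+g_\sigma)/2\in\Sigma(\beta,L)$ if $c_0$ is small enough. Also, $t_j\le t$ implies $jm/k\le At^\alpha$, which gives \eqref{margin2}.

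Since $T$ is nondecreasing, comparison of Riemann sums and \eqref{el1}, \eqref{el2} give
\begin{equation}\label{mass}
\int\bar g\,d\mu_X=\frac mk\sum_jt_j\ge\lambda,\qquad
V\le\Psi+\frac mk\big(\psi(\tau)-\psi(s)\big)\le\Big(1+\frac3k\Big)\Psi .
\end{equation}
As $\Psi\le V\le\psi(\tau)\le1/32$, it follows that
\begin{equation}\label{J}
J\le nI(\lambda)+n\frac{V-\Psi}{1-V}\le\Big(1+\frac4k\Big)nI(\lambda).
\end{equation}
Given a classifier $\hat f$, set $\hat\sigma_j=1-2\hat f(x_j)$. Under $P_\sigma$, the event $\hat\sigma=\sigma$ means that $\hat f$ is wrong at every $x_j$, and then $\Ex(\hat f)\ge\lambda$ by \eqref{mass}. Lemma~\ref{le:low} completes the proof.
\end{proof}

The hypothesis can be met for every
\begin{equation}\label{kstar}
1\le k\le k_*\triangleq\big\lfloor(2^{-1-\beta}c_0L/\theta)^{d/\beta}\big\rfloor .
\end{equation}
Indeed, the grid in $[0,1]^d$ with step $h=1/\lceil k^{1/d}\rceil\ge k^{-1/d}/2$ has at least $k+1$ points. Put mass $m/k$ at $k$ of them and mass $1-m$ at another. Then $\tau\le2\theta\le c_0Lh^\beta$.

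\subsection{Application to H\"older classes}

We first show that one dictionary serves all H\"older balls. We use the theorem of Kolmogorov and Tikhomirov \cite{KT}: for $0<\eps\le1$, the set $\Sigma(\beta,L)$ can be covered by $\exp(B'\eps^{-d/\beta})$ sup-norm balls of radius $\eps$, where $B'=B'(\beta,L,d)$.

\begin{lemma}\label{le:dict}
There is a dictionary on $[0,1]^d$ such that, for all $\beta,L>0$, condition (ii) holds for every $\eta\in\Sigma(\beta,L)$, with $r=d/\beta$ and $B=B(\beta,L,d)$.
\end{lemma}

\begin{proof}
Fix integers $l\ge0$ and $L',N,H\ge1$. Call a set of functions separated if its elements are at sup-norm distances greater than $1/N$ from each other. Since $\|x'-x\|\le\sqrt d$, the sets
$$
\mathcal G_\beta=\{2\eta-1:\ \eta\in\Sigma(\beta,L'd^{-\beta/2})\},\qquad l<\beta\le l+1,
$$
are nested. Let $\mathcal G$ be the union of those $\mathcal G_\beta$ whose separated subsets all have at most $e^H$ elements. A finite subset of $\mathcal G$ lies in one of these sets. Hence a maximal separated subset of $\mathcal G$ has at most $e^H$ elements, and it is a $1/N$-net of $\mathcal G$. Put its elements in the dictionary, each with weight $e^{-H}[4(l+1)L'NH]^{-2}$. The total weight, over all $(l,L',N,H)$, is at most $(\sum_{i\ge1}i^{-2})^4/16<1$.

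Given $\beta$ and $L$, take $L'=\lceil Ld^{\beta/2}\rceil$. By the theorem quoted above, $\mathcal G_\beta\subset\mathcal G$ for some $H\le C(\beta,L,d)N^{d/\beta}$. This gives (ii).
\end{proof}

Below we use this dictionary, and $r=d/\beta$ in the definitions of $\eps_n$ and $\lambda_n$.

\begin{theorem}\label{th:main}
Let $\alpha,C_M,\beta,L>0$. There are positive constants $C$ and $\lambda_1$, depending only on these numbers and on $d$, such that \eqref{main} holds for all $n$ and all $\lambda_n\le\lambda\le\lambda_1$. In particular, \eqref{sharp} holds. For every fixed $\lambda\le\lambda_0$ such that $k_*\ge1$ in \eqref{kstar},
\begin{equation}\label{fixed}
\begin{split}
I(\lambda)&\le\liminf_{n\to\infty}\frac{-\log AC_n(\M',\lambda)}n\\
&\le\limsup_{n\to\infty}\frac{-\log AC_n(\M',\lambda)}n\le\Big(1+\frac4{k_*}\Big)I(\lambda).
\end{split}
\end{equation}
The left inequalities in \eqref{main} and \eqref{fixed} are achieved by one classifier, which depends on none of $\lambda,\alpha,C_M,\beta,L$.
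\end{theorem}

\begin{proof}
The left inequalities follow from Theorem~\ref{th:up} and Lemma~\ref{le:dict}, because Proposition~\ref{pr:asym} gives
$$
\eps_n\lambda/I(\lambda)\asymp\eps_n/\theta\asymp(\lambda_n/\lambda)^{1/(1+\alpha)}.
$$
Put $J_0=nI(\lambda)$. By Proposition~\ref{pr:low}, for $1\le k\le k_*$,
$$
\frac{-\log AC_n(\M',\lambda)}{J_0}\le\Big(\sqrt{1+4/k}+\sqrt{k/J_0}\Big)^2 .
$$
Taking $k=k_*$ and $n\to\infty$ proves \eqref{fixed}.

For \eqref{main}, choose $\lambda_1\le\lambda_0$ so that $k_*\ge1$ for all $\lambda\le\lambda_1$, and take $k=\min(k_*,\lceil J_0^{1/3}\rceil)$. For $\lambda\ge\lambda_n$ we have
\begin{equation}\label{J0}
J_0\asymp n\lambda^\gamma\ge n^{r/(2+\alpha+r)}\ge1 .
\end{equation}
So the ratio is at most $1+C/k_*+CJ_0^{-1/3}$. It remains to note that $k_*\asymp\lambda^{-d/(\beta(1+\alpha))}$. Relation \eqref{sharp} follows from \eqref{main}, \eqref{K} and \eqref{J0}.
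\end{proof}

\subsection{Application to individual marginals and randomized classifiers}

Define a probability measure $\mu^\circ$ on the points $(1/j,0,\dots,0)$, $j\ge1$, as follows. Split these points into consecutive blocks of lengths $1,2,3,\dots$, and give mass $2^{-i}/i$ to each point of the $i$-th block. Let $\widetilde{AC}_n$ be defined as $AC_n$, with the infimum over randomized classifiers.

\begin{theorem}\label{th:ind}
Let $\alpha,C_M,\beta,L>0$. Suppose that $n\to\infty$, $\lambda\to0$ and $\lambda/\lambda_n\to\infty$. Then:
\begin{itemize}
\item[(a)] $-\log AC_n(\M'(\mu^\circ),\lambda)\sim Kn\lambda^\gamma$;
\item[(b)] $-\log\widetilde{AC}_n(\M',\lambda)\sim2^\gamma Kn\lambda^\gamma$;
\item[(c)] if $\alpha\beta<1$ and $\mu_X$ has a continuous Lebesgue density on $[0,1]^d$, then $-\log AC_n(\M'(\mu_X),\lambda)\sim2^\gamma Kn\lambda^\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
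The upper bounds on the probabilities follow from Theorem~\ref{th:up} in case (a), and from Theorem~\ref{th:rand} at $2\lambda$ in cases (b) and (c). The remainders are negligible because $\eps_n+\theta^3=o(\theta)$. We prove the lower bounds.

(a) Choose $i$ with $2^{-i-1}<m(\lambda)\le2^{-i}$, and let $k=\lceil i2^im(\lambda)\rceil$. Then $i/2<k\le i$ and $i\asymp\log(1/\lambda)$. Define $\lambda'\ge\lambda$ by $m(\lambda')=k2^{-i}/i$. Since $m(\lambda')/m(\lambda)\to1$, we have $\lambda'\sim\lambda$. Each point of the $i$-th block is at distance at least $h=1/(2i^4)$ from all other atoms, and eventually $\tau(\lambda')\le c_0Lh^\beta$. So Proposition~\ref{pr:low} applies at $\lambda'$ to $k$ points of this block. Here $k\to\infty$, and $k=O(\log n)=o(n\lambda^\gamma)$ by \eqref{J0}. As $AC_n$ is nonincreasing in $\lambda$, (a) follows.

(b) Take the family of Section~\ref{sec:fam} at $2\lambda$, with $k=k_*\to\infty$. Apply Corollary~\ref{co:two}, together with \eqref{mass} and \eqref{J}.

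(c) We smooth the least favorable margin. Let $G_0(y)=\max(1,y^{1/\alpha})$ on $(0,2^\alpha)$ and $G_0=0$ elsewhere. With $M$ as in the proof of Proposition~\ref{pr:asym},
\begin{equation}\label{G0}
A\int G_0=\frac M{1+\alpha},\qquad\frac A2\int G_0^2=\frac M{2+\alpha}.
\end{equation}
Fix $0<\zeta<1/2$ and a function $G_1\in C^\infty(\mathbb R)$ with $G_0\le G_1\le G_0+\zeta$ on $(0,2^\alpha)$. Let $\chi$ be nondecreasing on $\mathbb R$ and infinitely differentiable on $(0,\infty)$, with $\chi(y)=y_+^{1/\alpha}$ for $y\le1/2$ and $\chi(y)=1$ for $y\ge1$. Set
$$
G(y)=G_1(y)\,\chi(y/\zeta)\,\chi\big((2^\alpha-y)/\zeta\big).
$$
Since $1/\alpha>\beta$, the derivative $G^{(l)}$ exists and is H\"older continuous of order $\beta-l$ on $\mathbb R$. We have $G\ge G_0$ on $[\zeta,2^\alpha-\zeta]$, and $\chi(y)\ge(y/2)^{1/\alpha}$ on $(0,1)$. Hence the set $\{0<G\le t\}$ has length at most $(1+4\zeta)t^\alpha$ for every $t>0$.

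Let $q$ be the density of the first coordinate $x^{(1)}$. It is continuous. Choose $y_0\in(0,1)$ with $q(y_0)>0$, and for small $\vartheta>0$ put
$$
h=\frac{A\vartheta^\alpha}{(1+5\zeta)q(y_0)},\qquad\bar g(x)=\vartheta\,G\big((x^{(1)}-y_0)/h\big).
$$
By continuity of $q$, the functions $\pm\bar g$ satisfy \eqref{margin2} when $\vartheta$ is small. Their H\"older constant is $O(\vartheta h^{-\beta})=O(\vartheta^{1-\alpha\beta})$. Thus $P_\pm\in\M'(\mu_X)$ for small $\vartheta$. As $\vartheta\to0$,
$$
\int\bar g\,d\mu_X\sim\frac{A\vartheta^{1+\alpha}}{1+5\zeta}\int G,\qquad
V\sim\frac{A\vartheta^{2+\alpha}}{2(1+5\zeta)}\int G^2 .
$$
Choose $\vartheta$ so that $\int\bar g\,d\mu_X=2\lambda$. Then $J\sim K_\zeta\,n(2\lambda)^\gamma$ for a constant $K_\zeta$, and \eqref{G0} shows that $K_\zeta\to K$ as $\zeta\to0$. Apply Corollary~\ref{co:two} and then let $\zeta\to0$.
\end{proof}

\end{document}
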